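# Facet coefficients of the cardinality-constrained subtree of a tree polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull, in the node variables, of the rooted subtrees with at most $K$ nodes of a given tree. A linear description is known for $K\le 4$. For larger $K$ the polytope is known to be at least as complicated as a knapsack polytope with right-hand side $K-1$. We prove that, for every $K$, its facet coefficients are bounded independently of the tree, and we determine the growth of this bound. With facets written in coprime integers, the largest coefficient over all trees is
$$2^{2^{K^{(1+o(1))K}}}\qquad (K\to\infty),$$
whereas for 0/1 knapsack polytopes it is at most $2^{\mathcal O(K\log^2K)}$. The upper bound also gives, for fixed $K$, a separation algorithm with a linear number of arithmetic operations and a bound on the Chvátal rank that does not depend on the tree.

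**Keywords:** *subtree of a tree problem, cardinality constraint, facets, knapsack polytope, projection, Chvátal rank*

## 1 Introduction

Let $T=(V,E)$ be a tree on $V=\{0,1,\dots,n\}$, $n\ge1$, rooted at node 0, and let $K\ge2$ be an integer. We identify a subtree with its node set and call it *feasible* if it contains the root and has at most $K$ nodes. Given node profits, the Cardinality Constrained Subtree of a Tree Problem (CSTP) asks for a feasible subtree of largest profit. Nodes that lie in no feasible subtree can be deleted, so we assume that there are none.

With $p_j$ denoting the parent of node $j$, the incidence vectors of the feasible subtrees are the solutions of

$$
\begin{aligned}
\text{(CST)}\qquad & x_0=1, && (1)\\
& x_j\le x_{p_j},\quad j=1,\dots,n, && (2)\\
& \textstyle\sum_{j\in V}x_j\le K, && (3)\\
& x_j\in\{0,1\},\quad j=1,\dots,n. && (4)
\end{aligned}
$$

We denote their convex hull by $\mathrm{co}(T,K)$.

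Dynamic programming solves the CSTP in polynomial time [8]. Aghezzaf, Magnanti and Wolsey [1] described $\mathrm{co}(T,K)$ for $K\le4$. They also showed that a description for general $K$ would yield one for the knapsack polytopes with right-hand side $K-1$. This difficulty led Agra, Gouveia and Requejo [2] to describe the polytope implicitly, by an extended formulation with $\mathcal O(nK)$ ordering variables, $\mathcal O(nK)$ constraints and coefficients in $\{0,\pm1\}$.

These works leave two questions about the original variables. Does one finite set of coefficients serve for all trees once $K$ is fixed? And is the knapsack problem the whole source of the difficulty? We show that the first answer is yes and the second is no.

Write each facet in coprime integers, and count its right-hand side among its coefficients. Over all trees $T$ and all facets of $\mathrm{co}(T,K)$, let $\Delta(K)$ be the supremum of the absolute values of the coefficients. Let $\Gamma(K)$ be the supremum of the number of distinct coefficients in one facet. Our main result, Theorem 4.1, is that both numbers are finite and that
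$$\Gamma(K)=2^{K^{(1+o(1))K}},\qquad \Delta(K)=2^{2^{K^{(1+o(1))K}}}\qquad (K\to\infty).$$
The corresponding knapsack coefficients are only singly exponential. It also follows that a cardinality bound of about $\log\log n/\log\log\log n$ already allows coefficients of size $2^{n/\log^2 n}$. No 0/1 polytope of dimension $n$ needs coefficients above $2^{\mathcal O(n\log n)}$ [14]. Thus projecting out the ordering variables of [2] can turn a formulation of almost linear size into one with almost the worst possible coefficients. Our lower bounds concern large $K$, and we do not list the facets for particular small values such as $K=5$.

Finiteness does not follow from the sparsity of the vertices. Consider the equations $y_i+z_i=1$ and $y'_i+z_i=1$ for $i\le m$, $y_i+y'_i+z_{i+1}=1$ for $i<m$, and $y_m=1$. Their rows, together with the origin, span a 0/1 simplex whose vertices have at most three ones. The facet opposite the origin has the coefficients $y_i=2^{i-m}$.

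Several ingredients of our proofs come from earlier work. Only about $K/k$ knapsack items of weight $k$ matter, a fact that underlies the master polytopes of Hammer and Peled [6]. Our Lemma 2.1 is a version of it for subtrees. Bounds that depend on the depth of a tree-like matrix, and not on its size, are known for Graver bases in multistage stochastic integer programming [3, 10]. Least common multiples have been used for lower bounds in the two-stage case [9]. Reusing variable names in nested definitions is a standard device of finite-variable logic [7]. The difficulties specific to our setting are that constraint (3) links all the children of a node, and that only the shape of the tree can be chosen.

Section 2 proves the upper bound. Section 3 shows that the CSTP can simulate systems of linear equations, and uses this to build facets with prescribed coefficients. Section 4 contains the main result and its consequences.

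We write $P(v)$ for the set of nodes on the path from 0 to $v$, and $T_v$ for the set consisting of $v$ and its descendants. We put $a(S)=\sum_{v\in S}a_v$, and $\log$ is to base 2. By (1), every inequality can be written as $\sum_{v\in V}a_vx_v\le0$, with $-a_0$ acting as the right-hand side. A vector $a$ is *valid* if $a(S)\le0$ for all feasible $S$. A feasible $S$ is *tight* for $a$ if $a(S)=0$. A *facet vector* is a valid vector that defines a facet.

The paths $P(v)$ have linearly independent incidence vectors, so the feasible subtrees span a full-dimensional pointed cone in $\mathbb R^V$. Two standard facts follow.

- **(F1)** If $a$ is a facet vector and $b(S)=0$ for all $S$ tight for $a$, then $b$ is a multiple of $a$.
- **(F2)** Every valid vector is a nonnegative combination of facet vectors.

## 2 An upper bound that depends only on K

In this section we bound the ratio of two coefficients of a facet. We do so by eliminating the equations of the tight subtrees from the leaves upwards.

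Fix a tree $T$ and a facet vector $a$. For each node $v$ let
$$\mathcal T_v=\{S\cap T_v: S\text{ tight},\ v\in S\},\qquad I_v=\{|S|:S\in\mathcal T_v\}\subseteq\{1,\dots,K\}.$$
Let $\varphi_v(k)$ be the largest value of $a(S)$ over the subtrees $S\subseteq T_v$ that contain $v$ and have $k$ nodes, or $-\infty$ if there is none. Every $S\in\mathcal T_v$ satisfies $a(S)=\varphi_v(|S|)$. Otherwise we could replace it inside a tight subtree and contradict validity.

The first step shows that all but a few children of a node behave alike.

**Lemma 2.1** *For every node $v$ there are a set $Z$ of at most $K(1+\ln K)$ children of $v$ and real numbers $\gamma_1,\dots,\gamma_K$ such that $\varphi_c(k)=\gamma_k$ for every child $c\notin Z$ and every $k\in I_c$.*

*Proof.* For $k=1,\dots,K$ in turn, let $Z_k$ consist of $\lfloor K/k\rfloor$ children with the largest values $\varphi_c(k)$ among those outside $Z_1\cup\dots\cup Z_{k-1}$. If fewer children remain, take them all. The union $Z$ of these sets has the required size.

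We may assume that some child lies outside $Z$, so that $|Z_k|=\lfloor K/k\rfloor$ for all $k$. Put $\gamma_k=\min_{c\in Z_k}\varphi_c(k)$. Then $\varphi_c(k)\le\gamma_k$ for every child $c\notin Z_1\cup\dots\cup Z_k$.

Call a child $c'\in S$ *misplaced* in a subtree $S$ if $c'\notin Z_1\cup\dots\cup Z_j$, where $j=|S\cap T_{c'}|$. Let $c\notin Z$ and $k\in I_c$. Among the tight subtrees $S$ with $|S\cap T_c|=k$, choose one with the fewest misplaced children. The child $c$ is misplaced. Let $c'$ be a misplaced child for which $j=|S\cap T_{c'}|$ is smallest.

By the choice of $j$, each member of $Z_j\cap S$ contributes at least $j$ nodes to $S$. So does $c'$, which is not in $Z_j$. Since $|S|\le K$, some $c''\in Z_j$ is not in $S$. We have
$$\varphi_{c''}(j)\ge\gamma_j\ge\varphi_{c'}(j)=a(S\cap T_{c'}).$$
Replace $S\cap T_{c'}$ by a best subtree with $j$ nodes rooted at $c''$. The result is feasible and has value at least 0. It is therefore tight, and both inequalities above are equalities.

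The new subtree has fewer misplaced children than $S$. If $c'\ne c$, this contradicts the choice of $S$. Hence $c'=c$ and $\varphi_c(k)=\gamma_k$. Any $\gamma_k$ equal to $-\infty$ is not involved in the assertion and can be reset to 0. ∎

To control the elimination we use heights. The *height* $H(L)$ of a rational linear subspace $L\subseteq\mathbb R^N$ is the determinant of the lattice $L\cap\mathbb Z^N$, with $H(\{0\})=1$. For a line, it is the Euclidean length of a spanning vector of coprime integers. For rational subspaces $L,L'$ one has [12, Chapter I]
$$H(L^\perp)=H(L)\ge 1,\qquad H(L\cap L')\,H(L+L')\le H(L)\,H(L').$$
Also $H(L\times\mathbb R^k)=H(L)$ by definition. We use three consequences.

- **(H1)** $H(L\cap L')\le H(L)H(L')$.
- **(H2)** A hyperplane with an integer normal vector $u$ has height at most $\|u\|_1$.
- **(H3)** Projection onto a subset of the coordinates does not increase the height.

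For (H3), add to $L$ the coordinate subspace that the projection annihilates. Put
$$D=K(2+\ln K)+3,\qquad h(K)=2K\,D^K\log(K+1).$$

Fix a set $U$ of two nodes. We say that $(g,w)\in\mathbb R^{I_v}\times\mathbb R^{U\cap T_v}$ is *realized* by $b\in\mathbb R^{T_v}$ if
$$b(S)=g_{|S|}\ \text{ for all }S\in\mathcal T_v,\qquad b_u=w_u\ \text{ for all }u\in U\cap T_v .$$
A rational subspace of $\mathbb R^{I_v}\times\mathbb R^{U\cap T_v}$ is *admissible for $v$* if it contains $(\varphi_v|_{I_v},a|_{U\cap T_v})$ and each of its vectors is realized by some $b$.

**Lemma 2.2** *Some subspace $L_0$ admissible for the root satisfies $\log H(L_0)\le h(K)$.*

*Proof.* We construct an admissible subspace $L_v$ for each node $v$, given admissible subspaces $L_c$ for its children, if it has any.

Take $Z$ from Lemma 2.1 and add to it the children $c$ with $U\cap T_c\ne\emptyset$. There are at most two of these. Introduce unknowns $g\in\mathbb R^{I_v}$, $\tau\in\mathbb R$, $y\in\mathbb R^K$, and $(g^c,w^c)$ for $c\in Z$. Let $M$ be the subspace defined by

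$$
\begin{aligned}
&(g^c,w^c)\in L_c, && c\in Z, && (5)\\
&y|_{I_c}\in L_c, && c\notin Z, && (6)\\
&g_{|S|}=\tau+\sum_{c\in S,\ c\in Z}g^c_{|S\cap T_c|}+\sum_{c\in S,\ c\notin Z}y_{|S\cap T_c|}, && S\in\mathcal T_v, && (7)
\end{aligned}
$$

where $c$ ranges over the children of $v$. Let $L_v$ be the projection of $M$ onto $g$, the vectors $w^c$ and, if $v\in U$, the coordinate $\tau$.

By Lemma 2.1, the values $g=\varphi_v|_{I_v}$, $\tau=a_v$, $y=\gamma$ and $(g^c,w^c)=(\varphi_c|_{I_c},a|_{U\cap T_c})$ satisfy (5)–(7). Conversely, take any point of $M$. Put $b_v=\tau$, and on each $T_c$ let $b$ realize the vector in (5) or (6). By (7), $b$ realizes the projection of this point. Hence $L_v$ is admissible.

We now count the conditions needed to define $M$. Conditions (6) define an intersection of subspaces of $\mathbb R^K$, so at most $K$ of them suffice. Together with (5), this gives at most $|Z|+K\le D$ conditions, each of height $H(L_c)$ for some child $c$.

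Equations (7) involve at most $K(|Z|+3)\le KD$ unknowns, so at most $KD$ of them suffice. Each has an integer normal vector of 1-norm at most $K+1$. By (H1)–(H3),
$$\log H(L_v)\le D\max_c\log H(L_c)+KD\log(K+1),$$
where the maximum is 0 at a leaf. Every path from the root has at most $K$ nodes. Therefore
$$\log H(L_0)\le KD\log(K+1)\,(1+D+\dots+D^{K-1})\le h(K).\qquad ∎$$

**Theorem 2.3** *Let $a$ be a facet vector of $\mathrm{co}(T,K)$, scaled so that $\max_v|a_v|=1$. Then every $a_v$ is a fraction with denominator at most $2^{h(K)}$.*

*Proof.* Choose $u$ with $|a_u|=1$, let $v\ne u$, and apply Lemma 2.2 with $U=\{u,v\}$. Intersect $L_0$ with the coordinate subspace $g=0$ and project onto $\mathbb R^U$. The resulting subspace has height at most $2^{h(K)}$.

It contains $(a_u,a_v)$, because $\varphi_0$ vanishes on $I_0$. Each of its vectors is the restriction of some $b$ that vanishes on all tight subtrees. By (F1), the subspace is the line spanned by $(a_u,a_v)$. If $a_v=p/q$ in lowest terms, this line has height $\sqrt{p^2+q^2}\ge q$. ∎

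For comparison, knapsack polytopes need only one elimination step.

**Proposition 2.4** *Consider a 0/1 knapsack polytope with right-hand side $K-1$ and item weights in $\{1,\dots,K-1\}$. Written in coprime integers, its facets have coefficients of absolute value at most $K^{K(1+\ln K)}$.*

*Proof.* For a facet other than a nonnegativity constraint, each item lies in a tight solution. Let $Z_k$ consist of $\lfloor (K-1)/k\rfloor$ items of weight $k$ with the largest coefficients, or of all items of weight $k$ if there are fewer. A tight solution containing another item of weight $k$ omits a member of $Z_k$. Exchanging the two shows that they have the same coefficient.

Thus the item coefficients take $N\le K(1+\ln K)$ distinct values. Regard these values and the right-hand side as $N+1$ unknowns. The tight solutions give equations of 1-norm at most $K$, and $N$ of them determine a line. Apply (H1) and (H2). ∎

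## 3 The CSTP and linear systems with few registers

In this section we show that the growth allowed by Lemma 2.2 really occurs. The idea is to use the number of nodes taken from a path as the address of a value stored on that path.

A *program with $W$ registers* is a rooted tree $\Pi$ with the following data. Each internal node *declares* a set of new variables. Each variable $\xi$ has a *register* $r(\xi)\in\{1,\dots,W\}$, and variables declared at the same node have different registers. A variable is *visible* at a node $u$ if it is declared at a proper ancestor of $u$, and no node strictly between them declares a variable with the same register. Each leaf carries one equation
$$\xi_1+\xi_2=\xi_3+\xi_4 \tag{8}$$
in variables visible at that leaf, with repetitions allowed.

A *solution* is an assignment of real numbers to the variables that satisfies all these equations. Applying the same affine map to all values preserves solutions. The *depth* of $\Pi$ is the largest number of edges on a path from the root. Its *size* is the number of its nodes plus the number of its variables.

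**Proposition 3.1** *Let $z$ be a solution of a program with $W$ registers, depth $d$ and size $s$, and let $K\ge d+6W+20$. There are a tree $T$ with $\mathcal O(Ks)$ nodes, a node $v(\xi)$ for each variable $\xi$, and a valid vector $a$ for $\mathrm{co}(T,K)$ such that:*

*(i) for some $\alpha\in\mathbb R$ and $\beta>0$, we have $a_{v(\xi)}=\alpha+\beta z_\xi$ for all $\xi$;*

*(ii) if $b(S)=0$ for all $S$ tight for $a$, then $\xi\mapsto b_{v(\xi)}$ is a solution of the program.*

*Proof.* After an increasing affine map, we may assume that all values $z_\xi$ lie in $[0,1]$. Put $B=3W+9$ and $R=6d+4$.

We obtain $T$ by attaching paths to $\Pi$, and we define an auxiliary vector $f$ at the same time. A rooted subtree meets each attached path in a prefix, whose number of nodes we call its *length*. The totals of a vector on the nonempty prefixes of a path can be prescribed freely, by taking successive differences as coefficients. We put $f=0$ on $\Pi$, and every prefix total of $f$ not specified below is 0.

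*Memory paths.* A memory path $M$ with register $r$ has $3r+2$ nodes. Its last two nodes are its *data nodes*, and they store numbers $y,y'\in[0,1]$. Its *allowed* lengths are $0$, $3r$, $3r+1$ and $3r+2$. If $M$ is attached at a node of depth $\delta$, the totals of $f$ on its three nonempty allowed prefixes are
$$\mu_M(3r)=3\delta-R,\qquad \mu_M(3r+1)=3\delta-R+y,\qquad \mu_M(3r+2)=3\delta-R+y+y'. \tag{9}$$

For each variable $\xi$, attach at the node declaring it a memory path with register $r(\xi)$ that stores $(z_\xi,0)$. Its first data node is $v(\xi)$. At each leaf $\lambda$ of $\Pi$, with equation (8), attach two further memory paths. They have registers $W+1$ and $W+2$ and store $(z_{\xi_1},z_{\xi_2})$ and $(z_{\xi_3},z_{\xi_4})$, respectively. Every memory path has fewer than $B$ nodes.

*Tests.* Each leaf $\lambda$ of $\Pi$ has five tests. For $i=1,\dots,4$, test $i$ compares $v(\xi_i)$ with the corresponding data node of the two paths attached at $\lambda$. The fifth test compares the pair of data nodes of one of these paths with the pair of the other.

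Thus a test compares the nodes in positions $\ell+1,\dots,\ell+e$ of a memory path $M$ with the nodes in positions $\ell'+1,\dots,\ell'+e$ of a memory path $M'$, where $e\in\{1,2\}$. The two paths have different registers, so $\ell\ne\ell'$. Since $z$ is a solution,
$$\sigma:=\mu_M(\ell+e)-\mu_M(\ell)=\mu_{M'}(\ell'+e)-\mu_{M'}(\ell').$$

For each test we attach three new paths.

- A *stem* is attached at $\lambda$. Its length is chosen so that its last node $\omega$ has $|P(\omega)|=K-B$.
- A *selector path* with $B$ nodes is attached at $\omega$. Its only allowed lengths are $B-\ell-e$ and $B-\ell'-e$, both positive. The totals of $f$ on these prefixes are $-\mu_M(\ell+e)$ and $-\mu_{M'}(\ell'+e)$.
- A *copy path* with $e$ nodes is attached at $\omega$. Its allowed lengths are 0 and $e$, and the total of $f$ on the whole path is $\sigma$.

This completes $T$. It has $\mathcal O(Ks)$ nodes, and each node lies in a feasible subtree. Every stem has at least $K-B-d-1\ge B+1$ nodes, so a feasible subtree contains at most one stem end. We call the union of $\Pi$ and the stems the *trunk*.

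*Regular subtrees.* Call a feasible subtree $S$ *regular* if

- it has exactly $K$ nodes;
- it meets the trunk exactly in $P(\omega)$, for some stem end $\omega$;
- it has allowed length on every memory path and on both paths attached at $\omega$.

We construct a vector $\pi$ with $\pi(S)=0$ for regular $S$ and $\pi(S)<0$ for all other feasible $S$. Let $n_1(S)$ be the number of stem ends in $S$. Let $n_2(S)$ be the number of selector paths on which $S$ has an allowed length. Let $n_3(S)$ be the number of memory and copy paths on which its length is not allowed. Put
$$\pi(S)=\Lambda\,(n_1(S)-1)+(|S|-K)+(K-B-|S\cap\text{trunk}|)+(n_2(S)-1)-n_3(S).$$
Each term is linear in the incidence vector of $S$, with constants assigned to the root.

If $S$ contains a stem end, the first term vanishes and the other four are nonpositive. They all vanish exactly when $S$ is regular. If $S$ contains no stem end, then $\pi(S)<0$ once $\Lambda$ is large. Note also that $\pi$ has coefficient 1 at every data node.

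*The value of a regular subtree.* We claim that $f(S)\le0$ for every regular $S$. Consider the test whose stem lies in $S$, and let $\lambda$ be its leaf. By symmetry, assume that $S$ has length $B-\ell-e$ on the selector path.

Let $j$ be the number of nodes of $S$ on memory paths. Then $j=\ell$ if the copy path is used, and $j=\ell+e$ otherwise. In both cases, the selector and copy paths together contribute $-\mu_M(j)$. It remains to show that the memory paths contribute at most $\mu_M(j)$. At least one of them is used, since $j>0$.

If two or more are used, each contributes at most $3d+2-R=-R/2$. Their total is then at most $-R\le\mu_M(j)$.

If exactly one is used, its register is $\lfloor j/3\rfloor$, which is the register of $M$. By visibility and the construction, $M$ is the lowest memory path with this register attached to $P(\lambda)$. So the path used is either $M$ or is attached strictly higher. By (9), it contributes $\mu_M(j)$ in the first case and at most $\mu_M(j)-1$ in the second. This proves the claim.

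The argument also exhibits four regular subtrees with $f(S)=0$ for each test. Besides $P(\omega)$, they consist of the following prefixes.

| selector path | copy path | memory path |
|---|---|---|
| $B-\ell-e$ | $e$ | $\ell$ nodes of $M$ |
| $B-\ell-e$ | $0$ | $\ell+e$ nodes of $M$ |
| $B-\ell'-e$ | $e$ | $\ell'$ nodes of $M'$ |
| $B-\ell'-e$ | $0$ | $\ell'+e$ nodes of $M'$ |

*The valid vector.* For large $\Lambda'$, the vector $a=f+\Lambda'\pi$ is valid, and the subtrees in the table are tight for it. Moreover, $a_{v(\xi)}=\Lambda'+z_\xi$, which proves (i).

Now let $b$ vanish on all tight subtrees. By the first two rows, the total of $b$ on the copy path equals its total on the compared nodes of $M$. By the last two rows, the same holds for $M'$. Hence $b$ has equal totals on the two sides of every test. The five tests of a leaf together give $b_{v(\xi_1)}+b_{v(\xi_2)}=b_{v(\xi_3)}+b_{v(\xi_4)}$, which proves (ii). ∎

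The bound on $K$ in Proposition 3.1 is additive in the depth and the number of registers. One more level of a program therefore costs a single unit of cardinality. The next lemma shows that such a level can multiply the number of binary digits by about a third of the number of registers.

**Lemma 3.2** *Let $m\ge2$, $t\ge0$ and $0\le N\le2^{m^t}$ be integers, and allow $W=3m+2$ registers. Let $o,\xi,\eta$ be variables, not necessarily distinct, that are visible at a node. This node can be made the root of a subprogram of depth at most $t$ and size at most $(6m)^t$ with the following property. Its equations involve only $o,\xi,\eta$ and its own variables, and an assignment to $o,\xi,\eta$ extends to a solution of these equations if and only if*
$$\eta-o=N(\xi-o).$$

*Proof.* For $t=0$ we have $N\in\{0,1,2\}$. A single leaf suffices, with equation $\eta+o=o+o$, $\eta+o=\xi+o$ or $\eta+o=\xi+\xi$, respectively.

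For $t\ge1$, put $G=2^{m^{t-1}}$ and write $N=\sum_{i=1}^mN_iG^{m-i}$ with integers $0\le N_i\le G$. At the given node, declare the $3m-1$ variables
$$\zeta_1,\dots,\zeta_m,\qquad \zeta'_1,\dots,\zeta'_m,\qquad \eta_1,\dots,\eta_{m-1}.$$
Give them distinct registers that differ from those of $o,\xi,\eta$. Put $\eta_0=o$ and $\eta_m=\eta$. All these variables are visible at the children of the node. For each $i=1,\dots,m$, create three children that impose
$$\zeta_i-o=N_i(\xi-o),\qquad \zeta'_i-o=G(\eta_{i-1}-o),\qquad \eta_i+o=\zeta_i+\zeta'_i .$$
The first two are roots of subprograms given by induction, and the third is a leaf.

These relations are Horner's rule for multiplying $\xi-o$ by $N$, which proves the equivalence. The depth is at most $t$, and the size is at most $4m+2m(6m)^{t-1}\le(6m)^t$. ∎

We can now place any set of nonnegative fractions of bounded length in a single facet, up to a common affine map.

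**Theorem 3.3** *Let $m\ge2$, $t\ge0$ and $K\ge t+18m+34$ be integers. Let $\Theta$ be a nonempty set of fractions $p/q$ with $0\le p\le2^{m^t}$ and $1\le q\le2^{m^t}$. There are a tree $T$ with $\mathcal O(K|\Theta|(6m)^t)$ nodes, nodes $v'$, $v''$ and $v_\theta$ for $\theta\in\Theta$, and a facet vector $b$ of $\mathrm{co}(T,K)$ such that $b_{v''}>b_{v'}$ and*
$$b_{v_\theta}-b_{v'}=\theta\,(b_{v''}-b_{v'})\qquad\text{for all }\theta\in\Theta. \tag{10}$$

*Proof.* We build a program with $W=3m+2$ registers. Its root declares $o$ and $\iota$, with registers 1 and 2. For each $\theta=p/q\in\Theta$, the root has a child that declares $\xi_\theta$ and $\eta_\theta$, with registers 3 and 4. Below this child, two subprograms from Lemma 3.2 impose
$$\eta_\theta-o=q(\xi_\theta-o),\qquad \eta_\theta-o=p(\iota-o).$$
Every solution satisfies $\xi_\theta-o=\theta(\iota-o)$ for all $\theta$, and there is a solution $z$ with $z_o=0$ and $z_\iota=1$.

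The depth is at most $t+2$, and $(t+2)+6W+20=t+18m+34$. So Proposition 3.1 gives a tree of the stated size and a valid vector $a$. Put $v'=v(o)$, $v''=v(\iota)$ and $v_\theta=v(\xi_\theta)$. By part (i), $a_{v''}>a_{v'}$.

By (F2), $a$ is a combination of facet vectors with positive multipliers. One of them, say $b$, has $b_{v''}>b_{v'}$. Since all these facet vectors are valid, each vanishes on every subtree that is tight for $a$. Part (ii) now gives (10). ∎

## 4 The size of the facet coefficients

In this section we combine the two bounds. The following theorem is the main result of the paper.

**Theorem 4.1** *The numbers $\Gamma(K)$ and $\Delta(K)$ are finite for every $K\ge2$. As $K\to\infty$, both $\log\log\Gamma(K)$ and $\log\log\log\Delta(K)$ are equal to*
$$K\log K+\mathcal O(K\log\log K).$$

*Proof.* For the upper bounds, let $Q=\lfloor2^{h(K)}\rfloor$. By Theorem 2.3, every facet vector can be scaled to have its entries in
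$$\Phi_K=\{p/q:\ 1\le q\le Q,\ |p|\le q\}.$$
Hence $\Gamma(K)\le3Q^2$. Multiplying by $Q!$ gives an integer vector, so $\Delta(K)\le Q!$. Both iterated logarithms are therefore at most
$$\log h(K)+\mathcal O(1)=K\log K+K\log\log K+\mathcal O(K).$$

For the lower bounds, let $m,t,K$ be as in Theorem 3.3, and let $Q'$ be an integer with $7\le Q'\le2^{m^t}$. Apply the theorem with $\Theta=\{1/q:1\le q\le Q'\}$, and scale $b$ to coprime integers. By (10), $b$ has at least $Q'$ distinct entries, and the positive integer $b_{v''}-b_{v'}$ is divisible by every $q\le Q'$. Since $\operatorname{lcm}(1,\dots,Q')\ge2^{Q'}$ for $Q'\ge7$ [11], we obtain
$$\max_v|b_v|\ge2^{Q'-1}. \tag{11}$$

For large $K$, choose $m=\lfloor K/\log K\rfloor$, $t=K-18m-34$ and $Q'=2^{m^t}$. Both iterated logarithms are then at least
$$t\log m-\mathcal O(1)=K\log K-K\log\log K-\mathcal O(K).\qquad ∎$$

The trees in this proof have only slightly more nodes than the coefficients have digits. This locates the cardinality at which coefficients become almost as large as the dimension permits.

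**Corollary 4.2** *Fix $0<\varepsilon<1$, put $\kappa=\log\log n/\log\log\log n$, and let $n\to\infty$. Write facets in coprime integers.*

*(i) If $K\le(1-\varepsilon)\kappa$, then for every tree all facet coefficients are at most $2^{n^{o(1)}}$ in absolute value.*

*(ii) If $K=\lceil(1+\varepsilon)\kappa\rceil$ and $n$ is large, then some tree with at most $n$ nodes has a facet with a coefficient of absolute value at least $2^{n/\log^2n}$.*

*Proof.* In case (i), the upper bound of Theorem 4.1 gives $\log\Delta(K)\le 2^{(\log n)^{1-\varepsilon/2}}=n^{o(1)}$ for large $n$.

In case (ii), let $m=\lfloor K/\log K\rfloor$, and let $t$ be the least integer with $m^t\ge\log n$. Then $t=(1+o(1))\kappa$ and $m=o(\kappa)$, so $K\ge t+18m+34$ for large $n$. Moreover, $(6m)^t\le6^tm\log n=(\log n)^{1+o(1)}$.

Use (11) with $Q'=\lceil n/\log^2n\rceil+1\le2^{m^t}$. By Theorem 3.3, the tree has $\mathcal O(KQ'(6m)^t)=o(n)$ nodes. ∎

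The upper bound also shows that $\mathrm{co}(T,K)$ is described by (1) and the valid vectors with entries in the finite set $\Phi_K$. This has two consequences for cutting planes in the original variables. The second uses the face and scaling arguments of [4, 5].

**Corollary 4.3** *(i) For fixed $K$, the separation problem for $\mathrm{co}(T,K)$ can be solved with $\mathcal O(n)$ arithmetic operations and comparisons.*

*(ii) For every tree, the linear programming relaxation of (CST) has Chvátal rank at most $2K^2(1+\log\Delta(K))$.*

*Proof.* (i) Given $\bar x$ with $\bar x_0=1$, it suffices to maximize $\sum_va_v\bar x_v$ over the valid vectors $a\in\Phi_K^V$. Process the tree from the leaves upwards, attaching the children of a node one at a time.

The state of a partial assignment of coefficients records, for each $k\le K$, the largest value of a rooted subtree with $k$ nodes in the part processed. Each entry is $-\infty$ or a sum of $k$ members of $\Phi_K$, so the number of states depends only on $K$. The state after an attachment is determined by the states of the two parts. Keep the best objective value for each state, and at the root accept the states with no positive entry. There are $n$ attachments, and a maximizer is recovered by backtracking.

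(ii) Eliminate $x_0$, and write $X^{(j)}$ for the $j$-th Chvátal closure of a rational polytope $X$. If $G$ is a face of $X$, then $G^{(j)}=X^{(j)}\cap G$ [13, Section 23.1].

We first show that $G^{(k)}=\emptyset$ whenever $G\subseteq[0,1]^n$ is a rational polytope without integer points on which $\sum_vx_v\le k$, with $k$ a nonnegative integer. This is clear for $k=0$. For $k\ge1$, apply induction to each face $G\cap\{x_v=1\}$, with the coordinate $x_v$ removed. It follows that $x_v<1$ on $G^{(k-1)}$ for every $v$. Hence $G^{(k)}\subseteq G\cap\{0\}=\emptyset$.

Now let $X$ be the relaxation of (CST). For an integer vector $c$, let $\mathrm{opt}(c)$ be the maximum of $cx$ over the integer points of $X$. Suppose that $cx\le\gamma$ holds on $X^{(j)}$ for an integer $\gamma>\mathrm{opt}(c)$. The face on which $cx=\gamma$ has no integer point, so it disappears after $K-1$ rounds. Thus $cx\le\gamma-1$ holds on $X^{(j+K)}$.

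Write $c=2c'+r$, where $r\in\{0,\pm1\}^n$ and $\|c'\|_\infty=\lfloor\|c\|_\infty/2\rfloor$. On $X$ we have $|rx|\le K$. Once $c'x\le\mathrm{opt}(c')$ holds on a closure, so does $cx\le\mathrm{opt}(c)+2K$. Then $2K^2$ more rounds give $cx\le\mathrm{opt}(c)$. For a facet, at most $1+\log\Delta(K)$ such halvings reduce $c$ to 0. ∎
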